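# A Sharp Threshold for Approaching Critical Points of Factor-Bounded Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor-bounded Nonnegative Matrix Factorization (NMF) confines each entry of the two factors to its own interval. Liu et al. proved that alternating projected gradient descent converges to a critical point of this problem, at a rate whose constants are left undetermined. We determine how near any polynomial-time algorithm can be guaranteed to get. The center of the feasible box is within half the diameter of every critical point. For every fixed rank $r\ge2$ and every fixed $0<\rho<1/2$, we show that getting within $\rho$ times the diameter of *some* critical point is CLS-complete, for data written in binary. This holds even if all intervals have length one and equal $[0,1]$ outside $r+1$ rows of the first factor and $r+1$ columns of the second. In contrast, distance $\delta$ is attainable in time polynomial in the input length and $\log(1/\delta)$ if $r=1$, or if all $r$ components share the same bounds.

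**Additional Key Words and Phrases:** Nonnegative matrix factorization, factor bounds, critical points, continuous local search, hardness of approximation

## 1 INTRODUCTION

Given data $X\in\mathbb R_+^{m\times n}$ and a rank $r$, factor-bounded NMF seeks $F\in\mathbb R^{m\times r}$ and $G\in\mathbb R^{r\times n}$ solving

$$\min_{F,G}\ h(F,G)=\tfrac12\|X-FG\|_F^2\quad\text{s.t.}\quad F_L\le F\le F_U,\quad G_L\le G\le G_U, \tag{1}$$

where the bounds are nonnegative matrices. Liu, Li, Zhu, Brand, and Wang [16] apply alternating projected gradient descent to Equation (1), a method of the type studied in [2]. They prove that its iterates converge to a critical point, and that the distance to this point decays at least sublinearly. The exponent and the constants come from a Kurdyka–Łojasiewicz (KL) inequality and are not bounded in terms of the input. One may hope that a finer analysis, or another algorithm, would give an efficient guarantee.

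The known lower bounds for NMF do not exclude this, because they concern global minima. NMF is NP-hard [19], and a recent result of Vandaele [18], who also reports a concurrent proof by Colbrook, shows that it remains so at rank two. Rank one is NP-hard if the data may have negative entries [9].

Critical points are instead governed by the search class CLS [4], which equals $\mathrm{PPAD}\cap\mathrm{PLS}$ [7] and is believed to be intractable. Fearnley et al. [8] proved that finding a critical point of a quadratic over a box is CLS-complete, and Deligkas et al. [5] extended this to coefficients written in unary. These results ask for an exact solution or an exponentially small residual. Hardness at large *distance* is known for other solution concepts, such as local minimizers over polytopes [1] and Nash equilibria [6]. To our knowledge, the best attainable distance to a critical point has not been determined, even for quadratic programs.

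In this article, we determine it for Equation (1). Let $D$ be the diameter of the feasible box.

1. For fixed $r\ge2$ and fixed $0<\rho<1/2$, finding a point within $\rho D$ of any critical point is CLS-complete (Theorem 3). The center of the box attains $\rho=1/2$ without reading $X$. The same threshold holds for quadratic programs over a cube (Theorem 2).
2. For $r=1$, we get within $\delta$ of a critical point in time polynomial in the input length and $\log(1/\delta)$, whatever the KL exponent is (Theorem 1).
3. This accuracy is also attainable at every rank if the components share their bounds (Theorem 4). Thus a cube whose intervals are all $[0,1]$ is easy, whereas translating it in $2r(r+1)$ coordinates can make it hard.

## 2 CRITICAL POINTS OF FACTOR-BOUNDED NMF

All inputs are rational and written in binary, and $L$ denotes their total length. Unmarked norms are Euclidean or Frobenius. The letter $\Lambda$ denotes a computable bound of size $2^{\mathrm{poly}(L)}$. It may change from line to line, but never depends on parameters that remain to be chosen.

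**Definition 1.** A point $x$ of a box $\prod_i[l_i,u_i]$ is *$\varepsilon$-critical* for a smooth function $\varphi$ if, for every $i$,

$$x_i>l_i+\varepsilon\ \Rightarrow\ \partial_i\varphi(x)\le\varepsilon,\qquad x_i<u_i-\varepsilon\ \Rightarrow\ \partial_i\varphi(x)\ge-\varepsilon .$$

It is *critical* if this holds with $\varepsilon=0$.

For Equation (1), these are the critical points of [16]. We write $W=(F,G)$, denote the set of critical points by $\mathcal C$, and study the following problem.

> **Near$(r,\rho)$.** Given an instance of Equation (1) with rank $r$, output a rational $\widehat W$ with $\operatorname{dist}(\widehat W,\mathcal C)\le\rho D$.

An answer need not be efficiently checkable. We call the problem CLS-complete when there are polynomial-time reductions in both directions between it and a CLS-complete problem.

Besides the ellipsoid method [11], we use three published results.

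**Fact A** ([4, 7] and [8, Theorem 2.1]). Given $\varepsilon>0$ in binary, finding an $\varepsilon$-critical point of a polynomial of fixed degree over a box reduces to a problem in CLS. It is CLS-hard for quadratics over $[0,1]^k$.

The cited works omit $\varepsilon$ from the two premises in Definition 1. The versions are equivalent: move each coordinate within $\varepsilon$ of a bound onto that bound, which changes the gradient by at most $\Lambda\varepsilon$.

**Fact B** ([10, Theorem 1.2]). Let $P$ be an integer polynomial of fixed degree in a fixed number of variables. Let $Q$ be a tuple of integer polynomials of degree at most two on $\mathbb R^n$. Every connected component of $\{P(Q(x))=0\}$ contains a point $(g_1(\alpha),\dots,g_n(\alpha))/g_0(\alpha)$ with $f(\alpha)=0$. Here $f,g_0,\dots,g_n$ are univariate integer polynomials, $f$ and $g_0$ are coprime, and all degrees and bit lengths are polynomial in the input length.

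**Fact C** ([12]). Fix $\gamma>0$. There are polynomial-time computable codes $\mathrm{Enc}:\{0,1\}^k\to\{0,1\}^{n_0}$, with $n_0=\mathrm{poly}(k)$, having the following property. Given any word, one can list in polynomial time all messages whose codewords differ from it in at most $(1/2-\gamma)n_0$ positions.

### 2.1 Imbalance Bisection Algorithm for Rank One

Let $r=1$ and write $FG=fg^T$. Put $s=\|f\|^2$, $t=\|g\|^2$, and $d(W)=s-t$. For $z\in\mathbb R$, define

$$
\begin{aligned}
J_z(W)&=h(W)+\tfrac18\big(d(W)-z\big)^2\\
&=\tfrac12\|X\|^2+\tfrac18z^2-\sum_{i,j}X_{ij}f_ig_j+\tfrac18(s+t)^2-\tfrac14z(s-t).
\end{aligned} \tag{2}
$$

Since $X\ge0$ and the geometric mean is concave, $J_z$ is convex in the variables $f_i^2,g_j^2$. In these variables the feasible set is still a box. Hence only the scalar $z$ requires a nonconvex search.

Fix a feasible $W_0$ and $\eta\in(0,1)$. For an integer $j$, let $z_j=d(W_0)+j\eta$. Let $U_j$ be a feasible rational point that minimizes $J_{z_j}$ up to an error $\eta^2$, and put $V(j)=J_{z_j}(U_j)$. These quantities are computed when first needed and then stored.

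---

**ALGORITHM 1:** Imbalance Bisection for Equation (1) with $r=1$.

**Input:** $X$, the bounds, $W_0$, $\eta$, and a positive integer $K$ with $V(\pm K)\ge V(0)$.

**Initialization:** $(i,j,k)=(-K,0,K)$.

**while** $k-i>2$ **do**

- Let $l$ be the rounded midpoint of the longer of $[i,j]$ and $[j,k]$.
- Take as the new $j$ whichever of $j,l$ has the smaller value of $V$.
- Take as the new $i,k$ its two neighbors among the four indices.

**end while**

**Output:** $U_j$.

---

*Remark 1.* For $z=0$, the added term in Equation (2) is the balancing regularizer of [17]. Squaring the variables is classical for quadratic forms with nonnegative coefficients, and one-parameter searches are used in multiplicative programming [13].

## 3 COMPLEXITY ANALYSIS

We first show that an exponentially small residual forces a point to be near an exact critical point, provided that the objective is built from boundedly many quadratics. For fixed $r$, this covers

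$$h=\tfrac12\|X\|^2-\langle X,FG\rangle+\tfrac12\langle F^TF,GG^T\rangle .$$

**Proposition 1.** *Fix $k$. Let $\varphi=p(Q_1,\dots,Q_k)$, where $p$ and all $Q_j$ are rational polynomials of degree at most two. Let $B$ be a rational box, let $v$ and $\delta>0$ be rational, and let $L$ be the length of these data. There is a computable $\varepsilon=2^{-\mathrm{poly}(L)}$ such that every $\varepsilon$-critical $x\in B$ with $\varphi(x)\le v+\varepsilon$ is within $\delta$ of a critical point $x^\star$ with $\varphi(x^\star)\le v$.*

When objective values are irrelevant, we take $v\ge\max_B\varphi$.

**Proof of Proposition 1.** We begin with a gap estimate. Let $\psi=P(R_1,\dots,R_{k'})$, where $P$ has fixed degree, $k'$ is fixed, and the $R_j$ are quadratics. Suppose that all coefficients are rational of length $\mathrm{poly}(L)$. We claim that

$$\nabla\psi(y)=0\quad\Longrightarrow\quad \psi(y)=0\ \text{ or }\ |\psi(y)|\ge2^{-\mathrm{poly}(L)}. \tag{3}$$

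Indeed, $\|\nabla\psi\|^2$ is a polynomial in the quadratics $R_j$ and $\langle\nabla R_j,\nabla R_l\rangle$. After clearing denominators, Fact B therefore applies to

$$\{(y,\lambda):\ \|\nabla\psi(y)\|^2+(\lambda-\psi(y))^2=0\}.$$

A polynomial has finitely many critical values, so $\lambda$ is constant on each component of this set. Every critical value thus has the form $g(\alpha)/g_0(\alpha)$. It is a root of the resultant $\operatorname{Res}_T(f(T),\lambda g_0(T)-g(T))$, a nonzero integer polynomial in $\lambda$ of polynomial bit length. Cauchy's root bound gives Equation (3).

Now let $x$ be as in the statement, with $2\varepsilon$ smaller than every positive edge length of $B$. Move each coordinate within $\varepsilon$ of a bound onto that bound, obtaining $x'$. Let $B'$ be the smallest face of $B$ containing $x'$, and define

$$E(y)=\sum_{i:\,x'_i>l_i}\big(\partial_i\varphi(y)\big)_+^2+\sum_{i:\,x'_i<u_i}\big(-\partial_i\varphi(y)\big)_+^2+\big(\varphi(y)-v\big)_+^2 .$$

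This function is $C^1$, and $E(x')\le\Lambda\varepsilon^2$. Every zero of $E$ in $B'$ is a critical point with value at most $v$.

Divide $B'$ into cells of diameter at most $\delta/2$, using a grid whose coordinates have length $\mathrm{poly}(L)$ and do not depend on $\varepsilon$. Let $x^\star$ minimize $E$ over a cell containing $x'$, and let $C$ be the smallest face of that cell containing $x^\star$.

Keep only the terms of $E$ that are positive at $x^\star$, remove their subscripts $+$, and restrict the sum to the affine hull of $C$. The resulting polynomial $\psi$ satisfies $\psi(x^\star)=E(x^\star)$ and $\nabla\psi(x^\star)=0$. It has the form required for Equation (3), because for any index set $I$,

$$\sum_{i\in I}(\partial_i\varphi)^2=\sum_{j,l}\partial_jp(Q)\,\partial_lp(Q)\sum_{i\in I}\partial_iQ_j\,\partial_iQ_l ,$$

and the $k^2$ inner sums are quadratics. If $C$ is a vertex, Equation (3) is immediate from the bit length of $\psi(x^\star)$.

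Hence $E(x^\star)$ is zero or at least $2^{-\mathrm{poly}(L)}$, with a bound independent of $\varepsilon$. Since $E(x^\star)\le\Lambda\varepsilon^2$, a suitable $\varepsilon=2^{-\mathrm{poly}(L)}$ forces both $E(x^\star)=0$ and $\|x-x^\star\|\le\delta$. □

### 3.1 Rank One

**Theorem 1 (Polynomial time at rank one).** *Let $r=1$. Given a feasible $W_0$ and $\delta\in(0,1)$, one can compute in time $\mathrm{poly}(L,\log(1/\delta))$ a point within $\delta$ of some $W^\star\in\mathcal C$ with $h(W^\star)\le h(W_0)$.*

**Proof of Theorem 1.** We run Algorithm 1. We have $V(0)\le h(W_0)+\eta^2$. Since $|d|\le\Lambda$ on the box, the first line of Equation (2) shows that $K=\lceil\Lambda/\eta\rceil$ is a valid input.

Each $U_j$ is computable in time $\mathrm{poly}(L,\log(1/\eta))$. Substitute the fixed coordinates, and raise the remaining zero lower bounds to an exponentially small positive number. This changes the minimum by at most $\eta^2/3$. In the squared variables, $J_{z_j}$ is then a convex function on a box, with a Lipschitz constant of polynomial bit length. Its values and gradients are computable to any precision. The ellipsoid method, followed by rational rounding of the square roots, gives $U_j$.

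The loop preserves $V(j)\le\min\{V(i),V(k),V(0)\}$. The longer gap is halved, up to rounding, at least every two passes. After $O(\log K)$ passes, we therefore have $V(j)\le V(j\pm1)$.

Put $W=U_j$ and $z=z_j$. Then $h(W)\le V(j)\le h(W_0)+\eta^2$, and

$$J_z(W)\le V(j\pm1)\le J_{z\pm\eta}(W)+\eta^2 .$$

Cancelling $h(W)$ gives $|d(W)-z|\le9\eta/2$. Consequently,

$$\|\nabla J_z(W)-\nabla h(W)\|=\tfrac14|d(W)-z|\,\|\nabla d(W)\|\le\Lambda\eta .$$

Also $|z|\le\Lambda$, so the Hessian of $J_z$ in $(f,g)$ is bounded by $\Lambda$. A feasible step of length $\eta$ in one coordinate lowers $J_z$ by at most $\eta^2$. By Taylor's theorem, $W$ is $\Lambda\eta$-critical for $J_z$, and hence for $h$. Choosing $\eta$ according to Proposition 1, with $v=h(W_0)$, completes the proof. □

### 3.2 Quadratic Programs

Our lower bound starts from a quadratic program whose critical points contain an error-correcting encoding of their own active constraints. Codes were used to make approximate NP witnesses hard to find by Kumar and Sivakumar [15]. We combine this idea with the decreasing gate weights of [14, 8]. We also use many thresholds, in the spirit of the averaging argument of [3].

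**Theorem 2 (Quadratic programs).** *Fix a rational $\beta\in(0,1/2)$ and an integer $N_0$. Given a quadratic $q$ on $[0,1]^k$ and $\varepsilon\in(0,1)$, one can construct in polynomial time a quadratic $\Phi$ on $[0,1]^N$, with $N\ge N_0$, that has the following property. From any rational $z$ satisfying*

$$\|z-y\|_1\le(\tfrac12-\beta)N \tag{4}$$

*for some critical point $y$ of $\Phi$, one can compute an $\varepsilon$-critical point of $q$ in polynomial time. In particular, it is CLS-hard to get within Euclidean distance $(\frac12-\beta)\sqrt N$ of a critical point of a quadratic on $[0,1]^N$.*

**Proof of Theorem 2.** *Construction.* Let $\ell_1,\dots,\ell_{2k}$ be the functions $x_i$ and $1-x_i$. Put

$$T=\lceil4k/\beta\rceil,\qquad \eta=\frac{\varepsilon}{10T},\qquad \tau_j=\frac{j\varepsilon}{T}\quad(1\le j\le T).$$

Let $\pi_j(x)\in\{0,1\}^{2k}$ have $i$th bit equal to one exactly when $\ell_i(x)>\tau_j$.

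Take the code of Fact C for $2k$ bits and $\gamma=\beta/2$. Take a NAND circuit with $S$ nodes, including its inputs, that computes it. Append $K$ copies of its $n_0$ outputs, where $K=\max\{N_0,\lceil2(S+k)/\beta\rceil\}$. Number the nodes $1,\dots,S+Kn_0$ in topological order.

For each $j\le T$, introduce a *block* of variables $y_{j,v}\in[0,1]$, one for each node. Define

$$A_{j,v}=\begin{cases}\ell_i(x)-\tau_j,&v\text{ is the }i\text{th input},\\ \frac32-y_{j,u}-y_{j,u'},&v\text{ is the NAND of }u,u',\\ y_{j,u}-\frac12,&v\text{ is a copy of }u,\end{cases}$$

and set

$$\Phi=q(x)-\sum_{j,v}\eta^v\,y_{j,v}A_{j,v}.$$

This is a quadratic of polynomial bit length in $N=k+T(S+Kn_0)$ variables. Summing geometric series gives

$$\Big|\frac{\partial\Phi}{\partial x_i}-\partial_iq\Big|\le2T\eta\le\varepsilon,\qquad \Big|\frac{\partial\Phi}{\partial y_{j,v}}+\eta^vA_{j,v}\Big|\le4\eta^{v+1}. \tag{5}$$

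*Structure of critical points.* Fix a critical point, and let $x$ be its first $k$ coordinates. Call block $j$ *good* if $|\ell_i(x)-\tau_j|\ge5\eta$ for all $i$. The thresholds are $10\eta$ apart, so at most $2k$ blocks are not good.

Whenever $|A_{j,v}|\ge5\eta$, Equation (5) forces $y_{j,v}=1$ if $A_{j,v}>0$, and $y_{j,v}=0$ if $A_{j,v}<0$. A gate with Boolean inputs has $|A_{j,v}|\ge1/2\ge5\eta$. By induction, a good block evaluates the circuit exactly, and so it contains $K$ copies of $\mathrm{Enc}(\pi_j(x))$.

These copies occupy at least $(1-\beta/2)TKn_0$ coordinates in total, whereas $N\le(1+\beta/2)TKn_0$. They therefore occupy at least $(1-\beta)N$ coordinates.

*Decoding.* Clip $z$ to $[0,1]^N$, which preserves Equation (4). On some copy in a good block, the mean absolute error of $z$ is at most

$$\frac{1/2-\beta}{1-\beta}\le\frac12-\frac\beta2 .$$

Round these $n_0$ coordinates to bits at a common threshold drawn uniformly from $[0,1]$. The expected fraction of wrong bits equals the mean absolute error. Hence one of the at most $n_0+1$ possible rounded words is within the decoding radius. List decoding every rounding of every copy gives a polynomial-size list containing some $\pi_j(x)$.

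For each message in the list, solve the following linear system in $\xi\in[0,1]^k$:

- If the bit of $x_i$ is one, require $\partial_iq(\xi)\le\varepsilon$. Otherwise, require $\xi_i\le\varepsilon$.
- If the bit of $1-x_i$ is one, require $\partial_iq(\xi)\ge-\varepsilon$. Otherwise, require $\xi_i\ge1-\varepsilon$.

Every solution of every such system is $\varepsilon$-critical for $q$. For the message $\pi_j(x)$, the point $x$ is a solution, by Equation (5) and $0<\tau_j\le\varepsilon$. The last assertion follows from Fact A and the Cauchy–Schwarz inequality. □

### 3.3 Rank Two and Above

**Theorem 3 (Sharp threshold).** *Fix $r\ge2$ and a rational $\rho>0$.*

*(P1) If $\rho\ge1/2$, the center of the box solves Near$(r,\rho)$.*

*(P2) If $\rho<1/2$, then Near$(r,\rho)$ is CLS-complete. It remains so when $X$ is symmetric, every interval has length one, and every interval outside $r+1$ rows of $F$ and $r+1$ columns of $G$ is $[0,1]$.*

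We first realize a quadratic program as a rank-one problem with signed data. A large diagonal and a rank-one background also appear in the reduction of [18] for global minima. Here we must control *every* critical point, and the factor bounds make this possible.

Let $\kappa\in[0,1)$ be rational, $\nu=N+1$, and $\sigma=1+(N+\frac34)^2$. Let $\mathbb A=I_0\times\dots\times I_\nu$, where

$$I_0=\{1\},\qquad I_1=\dots=I_N=[-\kappa,1-\kappa],\qquad I_\nu=[N,N+1].$$

For $a\in\mathbb A$, write $\bar a=(a_1+\kappa,\dots,a_N+\kappa)\in[0,1]^N$.

**Lemma 1.** *Given a quadratic $\Phi$ on $[0,1]^N$ and $\delta\in(0,1)$, one can compute in polynomial time a symmetric matrix $Y$ and a number $\varepsilon>0$ with the following properties. All entries of $Y-\sigma I$ lie in $[-\delta,\delta]$. If $(a,b)\in\mathbb A\times\mathbb A$ is $\varepsilon$-critical for $H(a,b)=\frac12\|Y-ab^T\|^2$, then $\bar a$ and $\bar b$ are within $\delta$ of a common critical point of $\Phi$.*

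**Proof.** We first examine $H_0=\frac12\|\sigma I-ab^T\|^2$. With $s=\|a\|^2$ and $t=\|b\|^2$, its derivatives are

$$\partial_{a_i}H_0=ta_i-\sigma b_i,\qquad \partial_{b_i}H_0=sb_i-\sigma a_i. \tag{6}$$

We claim that every critical point of $H_0$ satisfies

$$a=b,\qquad N+\tfrac14\le a_\nu\le N+\tfrac34. \tag{7}$$

By symmetry, assume $s\ge t$, and let $i\ge1$. The number $a_i$ is the projection of $\sigma b_i/t$ onto $I_i$. This interval contains zero or is positive, so $a_ib_i\ge0$.

If $|a_i|>|b_i|$, it is feasible to move either number toward the other. Equation (6) then gives $ta_i^2\le\sigma a_ib_i\le sb_i^2$. If $|a_i|\le|b_i|$, the inequality $ta_i^2\le sb_i^2$ is immediate. Summing over $i\ge1$ yields $t(s-1)\le s(t-1)$, that is, $s\le t$. Thus $s=t$, all the summed inequalities are equalities, and $a=b$.

If $s<\sigma$, Equation (6) forces $a_\nu=N+1$, which gives $s>\sigma$. If $s>\sigma$, it forces $a_\nu=N$, which gives $s\le1+N+N^2<\sigma$. Hence $s=\sigma$. It follows that $(N+\frac34)^2-N\le a_\nu^2\le(N+\frac34)^2$, which proves Equation (7).

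Next, choose a symmetric $M$, with row and column $\nu$ equal to zero, such that $a^TMa=\Phi(\bar a)$ whenever $a_0=1$. Let $\gamma\le\min\{\delta/2,1/10\}$ be a positive number to be fixed below. For $\mu\in(0,1)$, set

$$Y=\sigma I-\mu M,\qquad\varepsilon=\mu\gamma .$$

Then $H=H_0+\mu\,a^TMb+\text{const}$, so an $\varepsilon$-critical point $(a,b)$ of $H$ is $\Lambda\mu$-critical for $H_0$. By Proposition 1, we can choose $\mu$ so small that $(a,b)$ is within $\gamma$ of a critical point $(x,x)$ of $H_0$. We also require $\mu|M_{ij}|\le\delta$ for all $i,j$.

By Equation (7), $a_\nu$ and $b_\nu$ are more than $\varepsilon$ away from their bounds. Hence $|\partial_{a_\nu}H|,|\partial_{b_\nu}H|\le\varepsilon$.

The function $H_0$ is invariant under a simultaneous rotation of $a$ and $b$. Accordingly, Equation (6) gives, for $1\le i\le N$, the exact identity

$$a_\nu\partial_{a_i}H+b_\nu\partial_{b_i}H-a_i\partial_{a_\nu}H-b_i\partial_{b_\nu}H=\mu\big(a_\nu(Mb)_i+b_\nu(Ma)_i\big). \tag{8}$$

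Suppose that $\bar x_i<1-2\gamma$. Then $\partial_{a_i}H,\partial_{b_i}H\ge-\varepsilon$, so the left side is at least $-(2N+4)\mu\gamma$. The bracket on the right is within $\Lambda\gamma$ of $2x_\nu(Mx)_i=x_\nu\partial_i\Phi(\bar x)$. Dividing by $\mu x_\nu$ gives $\partial_i\Phi(\bar x)\ge-\Lambda\gamma$. Likewise, $\bar x_i>2\gamma$ implies $\partial_i\Phi(\bar x)\le\Lambda\gamma$.

Thus $\bar x$ is $\Lambda\gamma$-critical for $\Phi$, where $\Lambda$ depends on neither $\gamma$ nor $\mu$. We fix $\gamma$, before $\mu$, so that Proposition 1 places $\bar x$ within $\delta/2$ of a critical point of $\Phi$. Both parameters have polynomial bit length. □

**Proof of Theorem 3.** Part (P1) holds because every feasible point is within $D/2$ of the center, and $\mathcal C$ is nonempty. For (P2), Proposition 1 reduces Near$(r,\rho)$ to finding an $\varepsilon$-critical point of $h$, which reduces to CLS by Fact A. It remains to prove hardness.

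*Construction.* Start from a quadratic instance of Fact A. Apply Theorem 2 with $\beta=(1/2-\rho)/2$ and a sufficiently large constant $N_0$, obtaining $\Phi$. Then apply Lemma 1 with $\kappa=(r-1)/r$ and $\delta=1/(2r)$, obtaining $Y$ and $\varepsilon$.

Define two vectors in $\mathbb R^r$:

$$w=(1,-1,\dots,-1),\qquad p=\tfrac1r(r-1,1,\dots,1).$$

They satisfy $p\cdot w=0$, $\|w\|^2=r$, and $\|p\|^2=\kappa$. Since $w^\perp$ contains the positive vector $p$, it has a basis $d_{N+2},\dots,d_{N+r}$ of positive integer vectors. Put $c_1=\dots=c_N=1$ and $c_0=c_\nu=r(N+1)$. Let $R\ge2$ be an integer to be chosen.

Index the rows $F_i$ and the columns $G_j$ by $0,\dots,N+r$. The bounds on $F$ are as follows.

- For $1\le i\le\nu$, the box of $F_i$ is the smallest one containing the segment $\{c_ip+\alpha w:\alpha\in I_i\}$. It is a nonnegative unit cube, and for $i\le N$ it is exactly $[0,1]^r$.
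- The other $r$ rows are *anchors*. The upper bound of $F_0$ is $c_0p+w$, and that of $F_i$ is $Rd_i$ for $i>\nu$. Each lower bound is one less than its upper bound, and is therefore at least one.

Set $G_L=F_L^T$ and $G_U=F_U^T$. Let $\Gamma$ exceed every entry of $F_UG_UG_U^T$. Define the symmetric matrix $X$ by

$$X_{ij}=\begin{cases}\Gamma,& i=j\text{ is an anchor},\\ \kappa c_ic_j+rY_{ij},& i,j\le\nu,\ (i,j)\ne(0,0),\\ Rc_i\,p\cdot d_j,& i\le\nu<j,\\ 0,& i,j>\nu,\ i\ne j.\end{cases}$$

Since $rY_{ij}\ge-1/2\ge-\kappa$, we have $X\ge0$. The instance has the form stated in (P2). Now let $W=(F,G)$ be any of its critical points.

*Step 1: The anchors are at their upper bounds.* For an anchor $i$ and any $k$,

$$\frac{\partial h}{\partial F_{ik}}=(FGG^T)_{ik}-(XG^T)_{ik}\le(F_UG_UG_U^T)_{ik}-\Gamma G_{ki}<0 .$$

The same argument applies to $G$.

*Step 2: The other rows are near their segments.* For $1\le i\le\nu$, the part of $h$ that depends on $F_i$ is

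$$\frac12\sum_{j\le\nu}(F_i\cdot G_j-X_{ij})^2+\frac{R^2}2\sum_{j>\nu}\big((F_i-c_ip)\cdot d_j\big)^2. \tag{9}$$

This is convex in $F_i$, so $F_i$ minimizes it over its box. The first sum is at most $\Lambda$ on that box, independently of $R$. The second sum vanishes on the segment. Hence $|(F_i-c_ip)\cdot d_j|\le\Lambda/R$ for all $j>\nu$.

Put $a_i=F_{i1}-\kappa c_i\in I_i$. The vector $F_i-c_ip-a_iw$ has first coordinate zero, and its inner products with a basis of $w^\perp$ are at most $\Lambda/R$ in absolute value. Since $w_1\ne0$, these $r$ linear functionals are independent. Defining $b_j$ from $G_j$ in the same way, we obtain

$$\|F_i-c_ip-a_iw\|\le\Lambda/R,\qquad\|G_j-c_jp-b_jw\|\le\Lambda/R. \tag{10}$$

By Step 1, this also holds at index zero, with $a_0=b_0=1$.

*Step 3: The pair $(a,b)$ is nearly critical for $H$.* Moving $F_i$ along $w$ does not change the second sum in Equation (9). By Equation (10), the derivative of $h$ in this direction is within $\Lambda/R$ of

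$$\sum_{j\le\nu}\big(\kappa c_ic_j+ra_ib_j-X_{ij}\big)\,rb_j=r^2\,\partial_{a_i}H(a,b).$$

Suppose that $a_i$ is more than $\Lambda/R$ below the upper end of $I_i$. Then $F_{i1}$ is below its upper bound, and by Equation (10) the other entries of $F_i$ are above their lower bounds. The direction $w$ is therefore feasible, and $\partial_{a_i}H\ge-\Lambda/R$.

The direction $-w$ and the columns of $G$ are treated in the same way. Thus $(a,b)$ is $\Lambda/R$-critical for $H$. Choose $R$, of polynomial bit length, so that $\Lambda/R\le\min\{\varepsilon,1/(2N)\}$. By Lemma 1, $\bar a$ and $\bar b$ are within $1/4$ of a critical point $y$ of $\Phi$.

*Step 4: Decoding.* For $1\le i\le N$,

$$p+a_iw=(\bar a_i,\,1-\bar a_i,\,\dots,\,1-\bar a_i).$$

Restrict the $r$ columns of $F$ and the $r$ rows of $G$ to the indices $1,\dots,N$. In components $2,\dots,r$, replace each entry by one minus that entry. Each of the resulting $2r$ vectors is within Euclidean distance one of $y$.

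Suppose that $\|\widehat W-W\|\le\rho D$. The box is a unit cube of dimension $2r(N+r+1)$, so the Cauchy–Schwarz inequality gives

$$\|\widehat W-W\|_1\le2r\rho\,(N+r+1). \tag{11}$$

Form the same $2r$ vectors from $\widehat W$. At least one of them, say $z$, satisfies

$$\|z-y\|_1\le\rho(N+r+1)+\sqrt N\le(\tfrac12-\beta)N ,$$

because $\rho=\frac12-2\beta$ and $N\ge N_0$. Running the decoder of Theorem 2 on all $2r$ vectors solves the original instance. □

Theorem 3 limits any quantitative version of the convergence rate in [16, Theorem 3], for that algorithm or any other.

**Corollary 1 (Convergence rate).** *Fix $r\ge2$ and $\alpha>0$. Suppose that a method computes its $k$th iterate in time $\mathrm{poly}(L,k)$, and that on all instances of Equation (1),*

$$\operatorname{dist}(W_k,\mathcal C)\le\mathrm{poly}(L)\,k^{-\alpha}D .$$

*Then every problem in CLS is solvable in polynomial time.*

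**Proof.** Polynomially many iterations solve Near$(r,1/4)$. □

*Remark 2.* The decoding uses only Equation (11). By Hölder's inequality, the threshold is also $1/2$ when distance and diameter are measured in any entrywise $\ell_p$ norm, $1\le p\le\infty$.

*Remark 3.* Exponentially large numbers can be avoided if intervals of length zero are allowed. Apply Lemma 1 with $\kappa=0$, and take $X=Y+\mathbf 1\mathbf 1^T$. Use the bounds to impose $F=(a,\mathbf 1,0,\dots,0)$ and $G^T=(b,\mathbf 1,0,\dots,0)$ with $a,b\in\mathbb A$. Then $h=H$ and $D^2=2(N+1)$, so Step 4 applies to the two vectors $\bar a,\bar b$. All entries now have magnitude $O(N^2)$, and the Lipschitz constant that sets the step size in [16] is polynomial in $N$. The entries still need polynomially many bits.

## 4 A COMMON-BOUNDS VARIATION

The hard instances give different bounds to different components. We now show that some such difference is needed. Say that an instance has *common bounds* if each of $F_L,F_U$ has identical columns and each of $G_L,G_U$ has identical rows. This includes the scalar bounds used in the experiments of [16].

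**Theorem 4 (Common bounds).** *For instances with common bounds, with $r$ part of the input, a point within $\delta\in(0,1)$ of $\mathcal C$ can be computed in time $\mathrm{poly}(L,\log(1/\delta))$.*

**Proof of Theorem 4.** At $F=f\mathbf 1^T$ and $G=\mathbf 1g^T$, we have

$$\nabla_Fh=r\,(fg^T-X/r)\,g\,\mathbf 1^T,\qquad \nabla_Gh=r\,\mathbf 1\,f^T(fg^T-X/r).$$

Hence $(F,G)$ is critical whenever $(f,g)$ is critical for the rank-one problem with data $X/r$ and the common bounds. This embedding multiplies distances by $\sqrt r$. Apply Theorem 1 with accuracy $\delta/r$. □

The points produced here have $r$ identical components, so they are of no use for clustering. Theorem 4 shows that, under common bounds, reaching a critical point is by itself a weak guarantee. The same is true of the norm-bounded model in [16, Section 4], where $(0,0)$ is always critical.

## 5 CONCLUSION

We determined the best worst-case distance to a critical point that is attainable in polynomial time for factor-bounded NMF of fixed rank. At rank one, and under common bounds, exponentially small distance is attainable. With entrywise bounds and any fixed rank $r\ge2$, no constant fraction of the diameter below one half is attainable unless all of CLS is solvable in polynomial time. The hard instances use numbers of polynomial bit length. Whether the threshold persists for data written in unary remains open.
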